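# Multiple testing of paired null hypotheses with a sparse latent graph: oracle power, its threshold, and optimality below the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the noisy stochastic block model, Rebafka, Roquain and Villers showed that a plug-in procedure asymptotically controls the false discovery rate (FDR) and reaches the power of an oracle that knows the blocks. Their theorem requires a fixed parameter and exact recovery of the blocks, and they asked what happens when the connection probabilities vanish. We show that the answer is governed by the mean degree $d$ of the latent graph. A procedure computed by a semidefinite program of polynomial size controls the FDR for every sample size and every latent graph. Its power loss with respect to the oracle is of order $d^{-1/2}$, plus a term that vanishes with the connection probabilities. No identifiability, separation or balance of the blocks is needed, and the rate $d^{-1/2}$ is minimax. For every fixed $d$, we exhibit Gaussian models in which no procedure mimics the oracle, even if the parameter is known. In that regime, a second valid procedure, which does not know the parameter, is asymptotically at least as powerful as any procedure that knows it and controls the false discovery proportion at a smaller level.

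**Keywords and phrases:** Multiple hypothesis testing, sparse stochastic block model, false discovery rate, Grothendieck inequality, minimax rate.

## 1. Introduction

### 1.1. Context

Suppose that a score is observed for each pair among $n$ entities, and that we wish to find the pairs that really interact. Rebafka, Roquain and Villers [18] model the interacting pairs as the edges of a stochastic block model with $Q$ blocks. Following Sun and Cai [20], they compare their procedure $\varphi^{\rm New}$ with an oracle $\varphi^*$, which knows the parameter $\theta$ and the block memberships $Z$. Power is measured by the true discovery rate (TDR). Their main results are a consistency statement (Theorem 7) and its quantitative version (Theorem 8): for fixed $\theta$, under regularity assumptions,

$$
\mathrm{FDR}(\varphi^{\rm New})\le\alpha+C\varepsilon_n+\eta_n,\qquad \mathrm{TDR}(\varphi^*)-\mathrm{TDR}(\varphi^{\rm New})\le C\varepsilon_n+\eta_n. \tag{1}
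$$

Here $\varepsilon_n\ge\sqrt{(\log n)/n}$ and $C$ depends on $\theta$. The term $\eta_n$, which is not evaluated, is the probability that some node is misclassified or that the estimation error on $\theta$ exceeds $\varepsilon_n$.

Interaction graphs are often sparse, and Section 8 of [18] asks whether consistency survives when the connection probabilities tend to zero. The analysis of [18] meets two obstacles there. Exact recovery of $Z$ may be impossible. Moreover, its non-asymptotic FDR bound (Theorem 10) has a vanishing remainder only if the edge density $\rho$ is much larger than $n^{-1/2}$. We answer the question, and the relevant scale turns out to be $\rho\asymp1/n$.

### 1.2. Intuition of the new methods

Our first method estimates neither $\theta$ nor $Z$. It bounds the number of false discoveries simultaneously over a convex family containing all block-structured decisions. It then selects the decision with the largest guaranteed number of true discoveries. With mean degree $d$, there are about $s=nd/2$ signals, while a set of nodes is described by $n$ bits. Simultaneity therefore costs about $\sqrt{ns}$ discoveries, which is a fraction $d^{-1/2}$ of the signals.

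When $d$ is bounded, the oracle can be out of reach, and the natural competitor knows $\theta$ but not $Z$. We do not need to compute its power. Erasing a random fraction $o(s^{-1/2})$ of the signals is statistically undetectable, so the competitor does equally well without them. We may therefore split the pairs into many folds, and learn the rejection regions of each fold from the others, at no asymptotic cost.

### 1.3. Contributions and organization of the paper

Section 2 sets up the model, and Section 3 defines two procedures. Section 4 states the following results.

1. Both procedures satisfy $\mathrm{FDR}\le\alpha$ for every $n\geq4$ and every latent graph, with no remainder (Theorem 1).
2. The first procedure satisfies a non-asymptotic power bound at every sparsity level, with no term like $\eta_n$ (Theorem 2). In the Gaussian model with vanishing connection probabilities, it mimics the oracle whenever $d/Q^2\to\infty$, whatever the means, variances and block proportions (Corollary 3).
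3. The rate $d^{-1/2}$ of Theorem 2 is optimal. For every fixed $d$, there are Gaussian models in which no procedure satisfies the conclusion of Theorem 7 of [18] (Theorem 4).
4. The second procedure remains optimal among procedures based on the observations when $d$ is bounded, and even when $d\to0$ (Theorem 5).

The null distribution is taken as known, as in the simulations of [18] and in [11]. The exception is Corollary 3(iv), which allows an unknown null variance. Section 5 discusses the limits of the results. Proofs are in the appendices.

### 1.4. Related works

The model of [18] was applied to Gaussian graphical models by Kilian, Rebafka and Villers [11] and extended to bipartite graphs by Ma [15]. These works develop algorithms and applications. To our knowledge, no oracle power guarantee was available for sparse latent graphs. Zhao and Sun [23] obtain finite-sample FDR control for structured hypotheses by conformal methods. Heller and Rosset [8] and Nie and Wu [17] show that optimality under FDR and marginal FDR constraints can differ, which is why Theorem 4(ii) treats both. For an *observed* sparse block model, optimal estimation and clustering are studied in [12, 16].

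We borrow several ideas. Selection after a simultaneous bound on false discoveries comes from [5, 6, 1]. The closest antecedent of our first procedure is the work of Li and Barber [14], who bound the excess FDR of data-driven weights by a Rademacher complexity. Grothendieck's inequality was used for sparse community detection by Guédon and Vershynin [7], and our matrix classes are close to the local max norms of [4]. Our estimators of the number of nulls follow Storey [19] and Jin [10]. The second procedure combines cross-weighting [9] with the chain rule for Bayesian mixtures [21]. The lower bounds use a reduction to a single node, as in [22].

## 2. Multiple testing framework for pairs

### 2.1. Setting

Let $n\ge4$, $[n]=\{1,\dots,n\}$, $\mathcal A=\{(i,j):1\le i<j\le n\}$ and $m=|\mathcal A|$. For each $e\in\mathcal A$ we observe $X_e\in\mathbb R$ and test "$A_e=0$" against "$A_e=1$". The null distribution $G_0$ has density $g_0$ and distribution function $F_0$.

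In a *fixed configuration*, $A\in\{0,1\}^{\mathcal A}$ is deterministic and the $X_e$ are independent. We have $X_e\sim G_0$ if $A_e=0$, and each other $X_e$ has its own alternative distribution.

### 2.2. Noisy stochastic block model

In the noisy stochastic block model (NSBM), $Z_1,\dots,Z_n$ are i.i.d. with law $\pi$ on $[Q]$. Write $Z_e=(Z_i,Z_j)$ for $e=(i,j)$. Given $Z$, the couples $(A_e,X_e)$ are independent and $A_e\sim\mathcal B(w_{Z_e})$. The score $X_e$ has law $G_0$ if $A_e=0$ and law $G_{Z_e}$ if $A_e=1$. The probabilities $w_{q,r}\in(0,1)$ and the laws $G_{q,r}$, with densities $g_{q,r}$, are symmetric in $(q,r)$. All parameters may depend on $n$. We set

$$
\rho=\sum_{q,r}\pi_q\pi_rw_{q,r},\qquad d=(n-1)\rho,\qquad s=m\rho=nd/2,\qquad w_{\max}=\max_{q,r}w_{q,r}.
$$

In the *Gaussian* NSBM, $G_0=\mathcal N(0,1)$ and $G_{q,r}=\mathcal N(\mu_{q,r},\sigma_{q,r}^2)$.

### 2.3. Multiple testing criteria

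A *rule* is a random element $\chi$ of $[0,1]^{\mathcal A}$. Its numbers of discoveries, true discoveries and false discoveries are

$$
R(\chi)=\sum_e\chi_e,\qquad S(\chi)=\sum_eA_e\chi_e,\qquad V(\chi)=R(\chi)-S(\chi).
$$

A *procedure* is a $\{0,1\}^{\mathcal A}$-valued rule computed from $X$, possibly with independent randomization. We use

$$
\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP},\qquad \mathrm{MFDR}=\frac{\mathbb EV}{\mathbb ER},\qquad \mathrm{TDR}=\frac{\mathbb ES}{s},
$$

with $0/0=0$. The level $\alpha\in(0,1)$ is fixed. The letter $C$ denotes a universal constant that may change from line to line.

## 3. New procedures

### 3.1. Oracle power

The structured $\ell$-values of [18] are $\ell_e=\mathbb P(A_e=0\mid X,Z)=\ell_{Z_e}(X_e)$, where

$$
\ell_{q,r}=\frac{(1-w_{q,r})g_0}{(1-w_{q,r})g_0+w_{q,r}g_{q,r}}.
$$

Let $\mathrm{TDR}^*$ be the supremum of the TDR over rules that are functions of $(X,Z)$ and satisfy $\mathrm{MFDR}\le\alpha$. By the Neyman–Pearson lemma, it suffices to consider the *threshold rules*

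$$
\chi_e=\gamma\mathbf 1\{\ell_e\le t\}+(1-\gamma)\mathbf 1\{\ell_e<t\},\qquad t,\gamma\in[0,1].
$$

Indeed, they minimize $\mathbb EV=\mathbb E\sum_e\chi_e\ell_e$ for a given value of $\mathbb ER$. Under the assumptions of Theorem 6 of [18], $\mathrm{TDR}^*=\mathrm{TDR}(\varphi^*)$.

### 3.2. Selection step

Both procedures start from a data-dependent compact convex family $\mathcal C$ of couples $(\chi,U)\in[0,1]^{\mathcal A}\times\mathbb R$. The number $U$ is meant to be an upper bound on $V(\chi)$.

> **Algorithm 1.**
> 1. Maximize $R(\chi)-U$ over $(\chi,U)\in\mathcal C$, subject to $0\le U\le\alpha R(\chi)-2$. Let $\hat\chi$ be the rule of a maximizer, or $\hat\chi=0$ if no couple is feasible.
> 2. Reject each pair $e$ independently with probability $\hat\chi_e$.

### 3.3. Semidefinite procedure

A *dictionary* $\Psi$ is a set of at most $\mathrm e^n$ bounded functions $\psi$ with $\int\psi\,dG_0=1$. A law $G$ is *admissible* if $\int\psi\,dG\ge0$ for all $\psi\in\Psi$. For admissible alternatives, $\psi(X_e)$ is a conservative estimate of $1-A_e$. The choice $\Psi=\{1\}$ makes every law admissible, and it suffices for consistency when $w_{\max}\to0$.

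Let $\mathcal I$ be the set of *grid intervals* $\{x:j/m\le F_0(x)\le k/m\}$, for integers $0\le j<k\le m$. For $a,b\in[n]$, let $\mathcal T_{a,b}$ be the set of matrices $T=(\langle u_i,v_j\rangle)_{i,j\in[n]}$ with nonnegative entries, where the Euclidean vectors $u_i,v_j$ satisfy

$$
\|u_i\|\le1,\qquad\|v_j\|\le1,\qquad\sum_i\|u_i\|^2\le a,\qquad\sum_j\|v_j\|^2\le b.
$$

For an index $\iota=(I,\psi,a,b)\in\mathcal I\times\Psi\times[n]^2$, put

$$
\mathrm{pen}(\iota)=40\|\psi\|_\infty\Big(\sqrt{nab\,G_0(I)}+n\Big).
$$

Weights $z_\iota\in[0,n^2]$ and matrices $T^\iota\in\mathcal T_{a,b}$ define

$$
\chi_e=\sum_\iota z_\iota T^\iota_e\mathbf 1\{X_e\in I\},\qquad U=\sum_\iota z_\iota\Big(G_0(I)\sum_{e\in\mathcal A}T^\iota_e\psi(X_e)+\mathrm{pen}(\iota)\Big). \tag{2}
$$

The procedure $\varphi^{\rm SDP}$ is Algorithm 1 applied to all couples (2) such that $\chi_e\le1$ for every $e$.

The matrices $zT$, $T\in\mathcal T_{a,b}$, are the nonnegative off-diagonal blocks of the positive semidefinite $2n\times2n$ matrices with diagonal entries at most $z$ and block traces at most $za$ and $zb$. Step 1 is therefore a semidefinite program of size polynomial in $n$ and $|\Psi|$. It uses neither $Q$ nor $\rho$.

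### 3.4. Cross-fitted procedure

Assume here that $g_0>0$. Fix an ordering of $\mathcal A$ and a working distribution $\bar P$ on $\mathbb R^{\mathcal A}$ with a positive density, for instance a mixture of NSBMs.

For each $K\in\{2,\dots,m\}$, colour the pairs independently and uniformly with $K$ colours. Let $\mathcal F_e$ be generated by the colouring and by the $X_{e'}$ such that $e'$ precedes $e$ or has a different colour. Let $\bar f_e$ be the density, with respect to $G_0$, of $X_e$ given $\mathcal F_e$ under $\bar P$. For $\tau\in\{j/k:1\le j<k\le m\}$ and $t\in\{1/k:k\in[m]\}$, put

$$
J_e=\{x:(1-\tau)\bar f_e(x)>1\},\qquad\chi_e=\mathbf 1\{X_e\in J_e\},\qquad U=(1+t)\sum_eG_0(J_e)+\frac{6K\log m}{t}. \tag{3}
$$

The procedure $\varphi^{\rm CF}$ is Algorithm 1 applied to the convex hull of $(0,0)$ and of all couples (3).

## 4. Theoretical properties of the new procedures

### 4.1. Assumptions and notation

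We keep only one of the three regularity assumptions of [18], their Assumption 4.

**Assumption A.** For all $q,r,t$, the set $\{\ell_{q,r}\le t\}$ is a union of at most $M$ intervals, up to a $(G_0+G_{q,r})$-null set.

By taking increasing limits, the same then holds for $\{\ell_{q,r}<t\}$. Every Gaussian NSBM satisfies Assumption A with $M=2$, since its log-likelihood ratios are quadratic.

In [18], the level $\alpha$ must exceed a critical value. We quantify this condition by

$$
\Delta=\rho^{-1}\,\mathbb E(\alpha-\ell_e)_+\in[0,\alpha].
$$

Thus $\Delta s$ is the value of $\alpha\mathbb ER-\mathbb EV$ for the rule $\mathbf 1\{\ell_e\le\alpha\}$.

We say that $\Psi$ is *$(B,\beta)$-accurate* if, for all $q,r$, the law $G_{q,r}$ is admissible and some $\psi_{q,r}\in\Psi$ satisfies

$$
\|\psi_{q,r}\|_\infty\le B,\qquad w_{q,r}\int\psi_{q,r}\,dG_{q,r}\le\beta.
$$

The dictionary $\{1\}$ is always $(1,w_{\max})$-accurate. For $G_0=\mathcal N(0,1)$, Appendix C constructs a dictionary $\Psi_{\rm G}$ of size $O(n^2)$ for which all mixtures of the laws $\mathcal N(\mu,1)$ are admissible.

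### 4.2. Results

**Theorem 1 (Validity).** *Consider any fixed configuration or any NSBM. Let $\varphi$ be $\varphi^{\rm CF}$, or $\varphi^{\rm SDP}$ if the alternatives are admissible. Then $\mathrm{FDR}(\varphi)\le\alpha$. Moreover, $\mathrm{MFDR}(\varphi)\le\alpha$ whenever $\mathbb ER(\varphi)\ge1$.*

**Theorem 2 (Convergence rate).** *Consider an NSBM satisfying Assumption A, with $\Delta>0$. If $\Psi$ is $(B,\beta)$-accurate, then*

$$
\mathrm{TDR}^*-\mathrm{TDR}(\varphi^{\rm SDP})\le\frac{C}{(1-\alpha)\Delta}\Big(BQ\sqrt{\frac Md}+\beta\Big).
$$

The blocks may be arbitrarily small or indistinguishable. In the Gaussian case, consistency does not even require a condition on $\Delta$.

**Corollary 3 (Gaussian model).** *Consider Gaussian NSBMs, and fix $\mu_0\in(0,1/2]$.*

*(i) If $w_{\max}\to0$, $d/Q^2\to\infty$ and $\Psi=\{1\}$, then*

$$
\liminf_n\{\mathrm{TDR}(\varphi^{\rm SDP})-\mathrm{TDR}^*\}\ge0. \tag{4}
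$$

*(ii) Suppose that $d/Q^2\to\infty$, and that $\sigma_{q,r}\ge1$ and $|\mu_{q,r}|+\sigma_{q,r}-1\ge\mu_0$ for all $q,r$. Then (4) holds with $\Psi=\Psi_{\rm G}$, with no condition on $w_{\max}$.*

*(iii) If $\sigma_{q,r}=1$ and $|\mu_{q,r}|\ge\mu_0$ for all $q,r$, and $\Psi=\Psi_{\rm G}$, then for all $n$, $\pi$ and $w$,*

$$
\mathrm{TDR}^*-\mathrm{TDR}(\varphi^{\rm SDP})\le\frac{C}{(1-\alpha)\Delta\mu_0^2}\,\frac{Q}{\sqrt d}.
$$

*(iv) In case (i), suppose that the null variance is unknown and that $\rho\le(\log n)^{-2}$. The variant of $\varphi^{\rm SDP}$ given in Appendix C.2 satisfies (4) and $\limsup_n\mathrm{FDR}\le\alpha$.*

Cases (ii) and (iii) cover the two models of Example 2 in [18], with known null. For a fixed parameter, (iii) replaces the remainders in (1) by $0$ and $O(n^{-1/2})$. We now turn to lower bounds.

**Theorem 4 (Lower bounds).** *In both statements, $G_0=\mathcal N(0,1)$, $Q=2$, $\pi=(1/2,1/2)$, $w_{q,r}\equiv\rho$, and the procedures may depend on the true parameter.*

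*(i) For all $n$ and $0<\rho\le(1-\alpha)/3$, there is an NSBM with $M=1$, $\Delta\ge\alpha/16$ and alternatives supported in $(-\infty,0]$, in which every procedure with $\mathrm{MFDR}\le\alpha$ satisfies*

$$
\mathrm{TDR}^*-\mathrm{TDR}\ge\tfrac18\min(1,d^{-1/2}).
$$

*(ii) For every fixed $d>0$, there is a sequence of Gaussian NSBMs with mean degree $d$ with the following property. Every sequence of procedures with $\limsup_n\mathrm{FDR}\le\alpha$ or $\limsup_n\mathrm{MFDR}\le\alpha$ satisfies*

$$
\limsup_n\{\mathrm{TDR}-\mathrm{TDR}^*\}<0.
$$

On the class of models described in (i), the dictionary $\{2\cdot\mathbf 1_{(0,\infty)}\}$ is $(2,0)$-accurate, and $\mathrm{TDR}^*\ge\Delta/\alpha\ge1/16$. Theorems 1 and 2 then give MFDR control and a matching upper bound for large $d$. The minimax power loss under MFDR control on this class is therefore of order $\min(1,d^{-1/2})$, with constants depending only on $\alpha$.

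By (ii) and Corollary 3(i), for fixed $Q\geq2$, the condition $d\to\infty$ cannot be weakened if the oracle is to be mimicked in all sparse Gaussian models. Our last result needs no such condition. Let $D$ be the Kullback–Leibler divergence $\mathrm{KL}(P_X\|\bar P)$, where $P_X$ is the law of $X$.

**Theorem 5 (Optimality below the threshold).** *Consider NSBMs with $w_{\max}\to0$, $n\min_q\pi_q\to\infty$ and $(D+\log n)^2/s\to0$. Fix $\alpha'<\alpha$. Let $\varphi_n$ be any procedures, possibly depending on the true parameter, with $\mathbb P(\mathrm{FDP}(\varphi_n)>\alpha')\to0$. Then*

$$
\liminf_n\{\mathrm{TDR}(\varphi^{\rm CF})-\mathrm{TDR}(\varphi_n)\}\ge0.
$$

*Moreover, there is a choice of $\bar P$, depending only on $n$, such that $D\le CQ^2\log n$ for all Gaussian NSBMs with $Q\le n$, $|\mu_{q,r}|\le n^2$ and $n^{-2}\le\sigma_{q,r}\le n^2$.*

For Gaussian models in this range with fixed $Q$, the condition on $s$ only asks for $s\gg(\log n)^2$ signals in total. In particular, Theorem 5 applies to the models constructed for Theorem 4(ii).

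## 5. Conclusion and discussion

Reaching the oracle of [18] does not require recovering the blocks. For sparse Gaussian models with a fixed number of blocks, a diverging mean degree is sufficient, and in the worst case it is necessary. At bounded degree, ignorance of the memberships can cost a constant amount of power. Ignorance of the parameter costs nothing, in the sense of Theorem 5.

These results have limits.

- They concern new procedures, and say nothing about the variational EM algorithm of [18].
- We do not cover dense graphs with an unknown null. For dense graphs with alternative variances below the null variance, our power bound does not vanish.
- The lower bound on the rate uses non-Gaussian alternatives. It does not exclude faster rates in smooth submodels, and we do not claim that the dependence on $Q$ is optimal.
- The semidefinite program is large and its penalty is conservative. We know no polynomial-time implementation of $\varphi^{\rm CF}$.

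## Appendix A: Proofs of Theorems 1, 2 and 5

### A.1. Proof of Theorem 1

Let $\Omega=\{V(\chi)\le U\text{ for all }(\chi,U)\in\mathcal C\}$. On $\Omega$ the constraint $U\ge0$ is automatic, so that

$$
S(\hat\chi)\ge R(\chi)-U\quad\text{for all }(\chi,U)\in\mathcal C\text{ with }U\le\alpha R(\chi)-2. \tag{5}
$$

Step 2 of Algorithm 1 preserves the expectations of $R$, $S$ and $V$. Given $(A,Z)$, an NSBM is a fixed configuration. Theorem 1 therefore follows from the next three lemmas.

**Lemma 1.** *If $\mathbb P(\Omega^c)\le m^{-2}$, then Algorithm 1 satisfies the conclusions of Theorem 1.*

*Proof.* If $\alpha m<2$, nothing is ever rejected. Assume $\alpha m\ge2$, and write $R=R(\hat\chi)$ and $V=V(\hat\chi)$. If $\hat\chi\ne0$, then $R>2$. Let $N_e$ be the number of rejected pairs other than $e$. With respect to the randomization of Step 2,

$$
\mathbb E\frac1{1+N_e}=\int_0^1\mathbb E\,x^{N_e}\,dx\le\int_0^1\mathrm e^{-(R-1)(1-x)}dx\le\frac1{R-1}.
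$$

On $\Omega$, the conditional mean of the FDP is thus at most $(\alpha R-2)/(R-1)\le\alpha-1/m$. This bound also holds when $\hat\chi=0$. Hence $\mathrm{FDR}\le\alpha-1/m+\mathbb P(\Omega^c)\le\alpha$.

Next, $V-\alpha R\le-2R/m+(m+2)\mathbf 1_{\Omega^c}$. The right-hand side has nonpositive mean if $\mathbb ER\ge1$. ∎

**Lemma 2.** *For the family (2), in a fixed configuration with admissible alternatives, $\mathbb P(\Omega^c)\le\mathrm e^{-2n}\le m^{-2}$.*

*Proof.* Fix $\iota=(I,\psi,a,b)$ and let $B=\|\psi\|_\infty\ge1$. The variables

$$
\xi_e=(1-A_e)\mathbf 1\{X_e\in I\}-G_0(I)\psi(X_e)
$$

are independent, with $\mathbb E\xi_e\le0$, $\mathbb E\xi_e^2\le4B^2G_0(I)$ and $|\xi_e-\mathbb E\xi_e|\le3B$. Let $\Xi$ be the strictly upper triangular matrix with entries $\xi_e-\mathbb E\xi_e$. Let $K_a=\{x\in[-1,1]^n:\|x\|^2\le a\}$.

Bernstein's inequality [2, Theorem 2.10] states that a sum of independent centred variables, bounded by $c$ and with total variance at most $v$, exceeds $\sqrt{2vt}+ct/3$ with probability at most $\mathrm e^{-t}$. Take $t=10n$. For fixed $x\in K_a$ and $y\in K_b$, we get

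$$
x^\top\Xi y\le B\sqrt{80nab\,G_0(I)}+10Bn\le\mathrm{pen}(\iota)/4
$$

with probability at least $1-\mathrm e^{-10n}$.

By the volume argument, $K_a$ is covered by at most $9^n$ translates of $K_a/4$ centred in $K_a$. The supremum of $x^\top\Xi y$ over $K_a\times K_b$ is at most twice its maximum over pairs of centres. There are at most $n^6\mathrm e^n$ indices, and $n^6\mathrm e^n81^n\mathrm e^{-10n}\le\mathrm e^{-2n}$. So, with probability at least $1-\mathrm e^{-2n}$, this supremum is at most $\mathrm{pen}(\iota)/2$ for all $\iota$.

Grothendieck's inequality, with Krivine's constant [13], gives for any real matrix $\Gamma$ and any unit vectors $u_i',v_j'$

$$
\sum_{i,j}\Gamma_{ij}\langle u_i',v_j'\rangle\le2\max_{x,y\in\{-1,1\}^n}x^\top\Gamma y.
$$

For $T=(\langle u_i,v_j\rangle)\in\mathcal T_{a,b}$, apply it to $\Gamma_{ij}=\|u_i\|\,\Xi_{ij}\,\|v_j\|$. We have $(\pm\|u_i\|)_i\in K_a$ and $(\pm\|v_j\|)_j\in K_b$. Since $T_e\ge0$,

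$$
\sum_eT_e\xi_e\le\sum_eT_e\Xi_e\le\mathrm{pen}(\iota). \tag{6}
$$

Multiplying by $z_\iota$ and summing over $\iota$ gives $V(\chi)\le U$. ∎

**Lemma 3.** *For the family generated by (3), in any fixed configuration, $\mathbb P(\Omega^c)\le m^{-2}$.*

*Proof.* Fix $(K,\tau,t)$. For a colour $c$, let

$$
Y_c=\sum_{e\text{ of colour }c}\big(t(1-A_e)\chi_e-(\mathrm e^t-1)G_0(J_e)\big).
$$

The set $J_e$ is $\mathcal F_e$-measurable, and $\mathbb E[(1-A_e)\chi_e\mid\mathcal F_e]\le G_0(J_e)$. Successive conditioning within the colour gives $\mathbb E\mathrm e^{Y_c}\le1$. By convexity, $\mathbb E\exp(K^{-1}\sum_cY_c)\le1$. Since $\mathrm e^t-1\le t+t^2$, Markov's inequality gives $\mathbb P(V(\chi)>U)\le m^{-6}$. There are at most $m^4$ triples $(K,\tau,t)$, and the inequality $V(\chi)\le U$ is preserved by convex combinations. ∎

### A.2. Proof of Theorem 2

Let $\varepsilon=BQ\sqrt{M/d}+\beta$ and $\bar s=s/(1-\alpha)$. We may assume $\varepsilon\le1$. Then $1\le M\le d\le s$, $BMQ^2/d\le\varepsilon$ and $M\le\varepsilon s$.

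*Step 1: approximation of a threshold rule.* Let $\chi$ be a threshold rule with $\mathrm{MFDR}\le\alpha$, so that $\mathbb EV(\chi)\le\alpha\bar s$. We construct $(\chi',U)\in\mathcal C$ and a random variable $\zeta\ge0$ such that

$$
R(\chi')\ge\mathbb ER(\chi)-\zeta,\qquad U\le\mathbb EV(\chi)+\zeta,\qquad\mathbb E\zeta\le C\varepsilon\bar s. \tag{7}
$$

For each ordered pair $(q,r)$, consider the two level sets of $\ell_{q,r}$ that define $\chi$. Enlarge their intervals to grid intervals, and merge those that meet. Each level set is then covered by at most $M$ disjoint grid intervals, with additional $G_0$-mass at most $2M/m$. This defines deterministic functions $\chi'_{q,r}$ such that $\chi'_e=\chi'_{Z_e}(X_e)\in[\chi_e,1]$ almost surely, and $\mathbb EV(\chi')\le\mathbb EV(\chi)+2M$.

Put $\kappa_{q,r}=\int\chi'_{q,r}\,dG_0$ and $\bar\kappa=\sum_{q,r}\pi_q\pi_r\kappa_{q,r}$. Since $\kappa_{q,r}\le(1-w_{q,r})\kappa_{q,r}+w_{q,r}$,

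$$
\max\{m\bar\kappa,\ \mathbb ER(\chi')\}\le\mathbb EV(\chi')+s\le3\bar s. \tag{8}
$$

Let $n_q$ be the size of block $q$. For nonempty blocks, the matrix $(\mathbf 1\{Z_i=q,Z_j=r\})_{i,j}$ belongs to $\mathcal T_{n_q,n_r}$. For each covering interval $I$, attach this matrix to the index $(I,\psi_{q,r},n_q,n_r)$, with weight $\gamma$ or $1-\gamma$. Matrices sharing an index are merged by convexity, and their total weight is at most $n^2$. Hence $(\chi',U)\in\mathcal C$, with $U=W+\mathrm{Pen}$, where $W=\sum_e\kappa_{Z_e}\psi_{Z_e}(X_e)$ and $\mathrm{Pen}=\sum_\iota z_\iota\,\mathrm{pen}(\iota)$.

The weights sum to at most $MQ^2$. By the Cauchy–Schwarz inequality,

$$
\mathrm{Pen}\le40B\Big(\Big(nMQ^2\sum_{q,r}n_qn_r\kappa_{q,r}\Big)^{1/2}+nMQ^2\Big).
$$

We have $n=2s/d$ and $\mathbb E\sum_{q,r}n_qn_r\kappa_{q,r}\le2m\bar\kappa+n\le8\bar s$. Therefore $\mathbb E\,\mathrm{Pen}\le240\,\varepsilon\bar s$. Also,

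$$
\mathbb EW\le\mathbb EV(\chi')+\beta m\bar\kappa\le\mathbb EV(\chi)+2M+3\beta\bar s.
$$

Both $R(\chi')$ and $W$ are sums of identically distributed terms, which are independent for disjoint pairs. Each pair meets at most $2n$ pairs. By (8), both variances are at most $6nB^2\bar s\le12\varepsilon^2\bar s^2$. Thus (7) holds with

$$
\zeta=|R(\chi')-\mathbb ER(\chi')|+|W-\mathbb EW|+\mathrm{Pen}+2M+3\beta\bar s.
$$

*Step 2: feasibility.* Apply Step 1 to an arbitrary threshold rule $\chi$ with $\mathrm{MFDR}\le\alpha$, and denote the resulting quantities by $R_1,U_1,\zeta_1$. Apply it also to $\mathbf 1\{\ell_e\le\alpha\}$, obtaining $R_0,U_0,\zeta_0$. With $\bar\zeta=2+2\max(\zeta_0,\zeta_1)$,

$$
\alpha R_1-U_1-2\ge-\bar\zeta,\qquad\alpha R_0-U_0-2\ge\Delta s-\bar\zeta,\qquad R_1-U_1\ge\mathbb ES(\chi)-\bar\zeta.
$$

Suppose that $\bar\zeta\le\Delta s$, so that $R_0-U_0\ge0$. Mix the two couples, with weight $\lambda=\bar\zeta/(\Delta s)$ on the one indexed by $0$. The mixture satisfies $U\le\alpha R-2$. On $\Omega$, (5) gives

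$$
S(\hat\chi)\ge(1-\lambda)(\mathbb ES(\chi)-\bar\zeta)\ge\mathbb ES(\chi)-2\bar\zeta/\Delta.
$$

If $\bar\zeta>\Delta s$, the last quantity is negative and the bound is trivial. Taking expectations,

$$
\mathrm{TDR}(\varphi^{\rm SDP})\ge\mathrm{TDR}(\chi)-\frac{C\varepsilon}{(1-\alpha)\Delta}-\mathbb P(\Omega^c).
$$

Finally, $\mathbb P(\Omega^c)\le\mathrm e^{-2n}\le d^{-1/2}\le\varepsilon$. Taking the supremum over $\chi$ ends the proof. ∎

### A.3. Proof of Theorem 5

The bound on $D$ is proved in Appendix C.3. Choose $K$ in (3) with $\sqrt s\ll K\ll s/(D+\log n)$. Then choose $t\to0$ with $K(\log m)/t=o(s)$.

Let $N=\sum_eA_e$. The mean degree within block $q$ is at most $d/\pi_q$. Hence

$$
\operatorname{Var}N\le s+nd^2/\min_q\pi_q=o(s^2).
$$

Put $\hat A_e=\mathbb P(A_e=1\mid X)$ and $\hat N=\sum_e\hat A_e$. Both $N/s$ and $\hat N/s$ tend to $1$ in $L^2$. Define

$$
\Lambda^*(\tau)=\sum_e(\hat A_e-\tau)_+.
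$$

This is the largest value of $\mathbb E[S-\tau R\mid X]$ that a procedure can achieve. In Steps 1 to 3, $\tau\in(0,1)$ is a fixed rational number, and $(\chi,U)$ is the couple (3), which is defined for large $n$.

*Step 1: hiding one colour costs $o(s)$.* Let $b_e(X)=\mathbf 1\{\hat A_e>\tau,\ \hat N\le2s\}$. Then $R(b)\le2s/\tau$ and

$$
\mathbb E[S(b)-\tau R(b)]=\mathbb E\Lambda^*(\tau)-o(s).
$$

Let $\mathbb P'$ be the NSBM with $w$ replaced by $w'=(1-1/K)w$. We use

$$
\mathrm{KL}(\mathcal B(x)\|\mathcal B(y))\le\frac{(x-y)^2}{y(1-y)}. \tag{9}
$$

For large $n$, the laws of $(X,A,Z)$ thus satisfy $\mathrm{KL}(\mathbb P'\|\mathbb P)\le2s/K^2\to0$. By Pinsker's inequality, $\mathbb E'[S(b)-\tau R(b)]=\mathbb E\Lambda^*(\tau)-o(s)$.

Let $X^{(e)}$ be obtained from $X$ by replacing the entries with the colour of $e$, except $X_e$, by fresh draws from $G_0$. Given $Z$, the entries of $X^{(e)}$ other than $X_e$ are distributed as under $\mathbb P'$, and are independent of $(A_e,X_e)$. Write $b_e(X^{(e)})=\mathbf 1\{X_e\in J'_e\}$, where $J'_e$ depends only on $\mathcal F_e$ and on the fresh draws. Then

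$$
\mathbb E[b_e(X^{(e)})(A_e-\tau)]=\mathbb E\big[(1-\tau)w_{Z_e}G_{Z_e}(J'_e)-\tau(1-w_{Z_e})G_0(J'_e)\big].
$$

Replacing the two factors $w_{Z_e}$ by $w'_{Z_e}$ decreases this quantity, and turns it into $\mathbb E'[b_e(X)(A_e-\tau)]$.

Let $f_e$ be the true density of $X_e$ given $\mathcal F_e$, with respect to $G_0$. It is a conditional average of the functions $1-w_{Z_e}+w_{Z_e}g_{Z_e}/g_0$, so that

$$
\mathbb E\int|f_e-1|\,dG_0\le2\rho. \tag{10}
$$

Write $A_e-\tau=(1-\tau)-(1-A_e)$. When $w_{\max}\le\tau/2$,

$$
\begin{aligned}
\mathbb E[b_e(X^{(e)})(A_e-\tau)]&\le\mathbb E\int\big((1-\tau)f_e-1+w_{\max}\big)_+dG_0\\
&\le\mathbb E\int\big((1-\tau)f_e-1\big)_+dG_0+4w_{\max}\rho/\tau.
\end{aligned}
$$

The last step uses (10), since the first integrand vanishes unless $f_e>1+\tau/2$. Summing over $e$,

$$
\sum_e\mathbb E\int\big((1-\tau)f_e-1\big)_+dG_0\ge\mathbb E\Lambda^*(\tau)-o(s). \tag{11}
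$$

*Step 2: replacing $f_e$ by $\bar f_e$ costs $o(s)$.* Put $\delta_e=|f_e^{1/2}-\bar f_e^{1/2}|$ and $\delta'_e=|f_e^{1/2}-1|$. By the chain rule, the expected Kullback–Leibler divergences between $f_e$ and $\bar f_e$ sum to at most $D$ within each colour. They dominate the squared Hellinger distances. Together with (10), this gives

$$
\sum_e\mathbb E\int\delta_e^2\,dG_0\le KD,\qquad\sum_e\mathbb E\int(\delta'_e)^2\,dG_0\le2s.
$$

On the set $E_e=\{f_e\vee\bar f_e>1/(1-\tau)\}$, there is a constant $C_\tau$ such that

$$
1\le(f_e\vee\bar f_e)^{1/2}\le C_\tau\big((f_e\vee\bar f_e)^{1/2}-1\big)\le C_\tau(\delta_e+\delta'_e).
$$

Since $J_e\subset E_e$, it follows that $\mathbb E\sum_eG_0(J_e)=O(s+KD)=O(s)$. Moreover,

$$
\int\big((1-\tau)f_e-1\big)_+dG_0-\int_{J_e}\big((1-\tau)f_e-1\big)dG_0\le\int_{E_e}|f_e-\bar f_e|\,dG_0\le2C_\tau\int\delta_e(\delta_e+\delta'_e)\,dG_0.
$$

The expectations of the right-hand sides sum to $O(KD+\sqrt{sKD})=o(s)$. By (11) and the choice of $t$, the variable $Y=(1-\tau)R(\chi)-U$ satisfies

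$$
\mathbb EY\ge\mathbb E\Lambda^*(\tau)-o(s).
$$

*Step 3: convergence in probability.* The variable $Y$ is a function of $X$ and the colouring, and $Y=S(\chi)-\tau R(\chi)+V(\chi)-U$. Condition on $X$ and the colouring, and use Lemma 3:

$$
\mathbb E(Y-\Lambda^*(\tau))_+\le\mathbb E(V(\chi)-U)_+\le m\mathbb P(\Omega^c)\le1.
$$

With Step 2, this yields $\mathbb E|Y-\Lambda^*(\tau)|=o(s)$.

Define $\Lambda(\tau)=\max_{(\chi,U)\in\mathcal C}\{(1-\tau)R(\chi)-U\}$, which is nonnegative and nonincreasing in $\tau$. We have shown that

$$
\Lambda(\tau)\ge\Lambda^*(\tau)-o_{\mathbb P}(s) \tag{12}
$$

for each rational $\tau\in(0,1)$. This also holds at $\tau=1$, where $\Lambda^*=0$.

*Step 4: comparison with $\varphi_n$.* With probability tending to one, $(1-\alpha')R(\varphi_n)\le N\le2s$. Let $c=2/(1-\alpha')$, and modify $\varphi_n$ so that it rejects nothing when $R(\varphi_n)>cs$. As $N/s$ is bounded in $L^2$, this changes its TDR by $o(1)$.

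Let $R^\circ,S^\circ,V^\circ$ be the conditional means of $R(\varphi_n),S(\varphi_n),V(\varphi_n)$ given $X$. Then

$$
R^\circ\le cs,\qquad(1-\alpha')V^\circ\le\alpha'S^\circ+o_{\mathbb P}(s),\qquad S^\circ-\tau R^\circ\le\Lambda^*(\tau)\ \text{ for all }\tau.
$$

Fix a small $\delta>0$ and an integer $k\ge2c/\delta$. Round each $\tau\in[0,1]$ up to a positive multiple of $1/k$, and apply (12) at these $k$ points. With probability tending to one,

$$
\Lambda(\tau)\ge S^\circ-\tau R^\circ-\delta s=(1-\tau)(S^\circ-\delta s)-\tau(V^\circ+\delta s)\quad\text{for all }\tau\in[0,1].
$$

Now $\Lambda(\tau)$ is the support function, in the direction $(1-\tau,-\tau)$, of the compact convex set $\{(R(\chi)-U,U):(\chi,U)\in\mathcal C\}$. By the separation theorem, some $(\chi,U)\in\mathcal C$ satisfies

$$
R(\chi)-U\ge S^\circ-\delta s,\qquad U\le V^\circ+\delta s.
$$

For this couple,

$$
\alpha R(\chi)-U\ge\alpha S^\circ-(1-\alpha)V^\circ-\delta s\ge\frac{\alpha-\alpha'}{1-\alpha'}S^\circ-\delta s-o_{\mathbb P}(s).
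$$

If $\delta$ is small enough, then outside an event of vanishing probability this exceeds $2$ whenever $S^\circ\ge\sqrt\delta\,s$. By (5), $S(\hat\chi)\ge S^\circ-\sqrt\delta\,s$ with probability tending to one. Since $S^\circ\le cs$, we may take expectations, and then let $\delta\to0$. ∎

## Appendix B: Proof of Theorem 4

### B.1. A two-block inequality

Take $Q=2$, $\pi=(1/2,1/2)$ and $w_{q,r}\equiv\rho$. Let the alternative density be $g_+$ within blocks and $g_-$ between blocks. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and put

$$
\bar\alpha=\frac{\alpha}{1-\alpha},\qquad\epsilon=\tfrac12\min(1,d^{-1/2}).
$$

**Lemma 4.** *Assume $H^2(g_+,g_-)\le\epsilon^2$. Let $\lambda>0$ and $h_\pm=g_\pm-\lambda\rho^{-1}(1-\rho)g_0$. Every procedure satisfies*

$$
\frac{\mathbb E[S-\lambda V]}{s}\le\frac12\sum_\pm\int(h_\pm)_+-\frac14\int_{\{h_+h_-<0\}}|h_+|\wedge|h_-|.
$$

*Proof.* Fix $e=(i,j)$. Its type is $+$ if $Z_i=Z_j$, and $-$ otherwise. The type is uniform and independent of $(Z_k)_{k\ne i}$. Given these labels, changing the type changes the laws of $n-2$ of the independent entries of $X_{-e}=(X_{e'})_{e'\ne e}$. By convexity, each change has squared Hellinger size at most $\rho\epsilon^2$. The two conditional laws of $X_{-e}$ given the type are therefore within total variation distance $\sqrt d\,\epsilon\le1/2$.

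Given the type, $X_{-e}$ is independent of $(A_e,X_e)$. Let $r_\pm(x)$ be the probability of rejecting $e$ given the type and $X_e=x$. Then $|r_+-r_-|\le1/2$, and $e$ contributes $\frac\rho2\sum_\pm\int r_\pm h_\pm$ to $\mathbb E[S-\lambda V]$. Where $h_+>0>h_-$,

$$
r_+h_++r_-h_-=h_+-(1-r_+)|h_+|-r_-|h_-|\le h_+-\tfrac12\big(|h_+|\wedge|h_-|\big).
$$

The opposite case is symmetric. Elsewhere we use $r_\pm h_\pm\le(h_\pm)_+$. ∎

### B.2. Proof of (i)

Let $p=(3+\epsilon)/4\le7/8$ and $v=\bar\alpha p/2$. Take three adjacent intervals $I_+,I_0,I_-$, in this order, each of $G_0$-mass $\rho v/(1-\rho)$. They fit in $(-\infty,0]$ because $\rho\le(1-\alpha)/3$.

Let $g_\pm$ be proportional to $g_0$ on each interval, with mass $1/2$ on $I_0$, mass $(1+\epsilon)/4$ on $I_\pm$ and mass $(1-\epsilon)/4$ on $I_\mp$. Then $M=1$ and $H^2(g_+,g_-)=1-\sqrt{1-\epsilon^2}\le\epsilon^2$. The rule $\mathbf 1\{X_e\in I_0\}$ shows that

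$$
\Delta\ge\alpha/2-(1-\alpha)v=\alpha(1-p)/2\ge\alpha/16.
$$

Rejecting a pair of type $\pm$ on $I_0\cup I_\pm$ gives $\mathbb ES=ps$ and $\mathbb EV=\bar\alpha ps$. Hence $\mathrm{TDR}^*\ge p$.

Take $\lambda=1/(4v)$. The function $h_\pm$ has integrals $1/4$, $\epsilon/4$ and $-\epsilon/4$ on $I_0$, $I_\pm$ and $I_\mp$, and is negative elsewhere. If $\mathrm{MFDR}\le\alpha$, then $\mathbb EV\le\bar\alpha\,\mathbb ES$, and Lemma 4 gives

$$
(1-\lambda\bar\alpha)\,\mathrm{TDR}\le\frac{1+\epsilon}4-\frac\epsilon8=(1-\lambda\bar\alpha)p-\frac\epsilon8.
$$

Since $1-\lambda\bar\alpha=1-1/(2p)\in(0,1/2)$, we obtain $\mathrm{TDR}\le p-\epsilon/4$. ∎

### B.3. Proof of (ii)

*Choice of the model.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $k,y>0$, put

$$
p(y)=2\Phi(y)-1,\qquad F(y)=\frac{2ky}{2ky+p(y)}.
$$

We have $0<p-yp'=\int_0^yx^2p'(x)dx\le p'(0)y^3/3$. Thus $F'=2k(p-yp')/(2ky+p)^2>0$, and

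$$
\Big(\log\frac{p'}{F'}\Big)'=-y+\frac{2(2k+p')}{2ky+p}-\frac{y^2p'}{p-yp'}\le\frac{2-y^2-3\mathrm e^{-y^2/2}}y<0. \tag{13}
$$

For $y_0>0$, take $k=\bar\alpha p(y_0)/(2y_0)$, so that $F(y_0)=\alpha$. Let

$$
L=\frac{p'(y_0)}{F'(y_0)}=\frac{y_0\,p'(y_0)\,p(y_0)}{\alpha(1-\alpha)\,(p(y_0)-y_0p'(y_0))}.
$$

This tends to $0$ as $y_0\to\infty$. Fix $y_0$ such that $c_0=p(y_0)-L\alpha>0$. By (13), the function $p-LF$ is strictly increasing before $y_0$ and strictly decreasing after $y_0$. Its maximum is $c_0$.

Let $\rho=d/(n-1)$ and $\sigma=k\rho/\phi(0)$, and let $g_\pm$ be the density of $\mathcal N(\pm\epsilon\sigma,\sigma^2)$. Then $H^2(g_+,g_-)=2(1-\mathrm e^{-\epsilon^2/2})\le\epsilon^2$. Rejecting a pair of type $\pm$ when $|X_e\mp\epsilon\sigma|\le\sigma y$ gives $\mathrm{TDR}=p(y)$ and $\mathrm{MFDR}\to F(y)$. Hence $\liminf_n\mathrm{TDR}^*\ge p(y_0)$, and it suffices to show that $\limsup_n\mathrm{TDR}<p(y_0)$ for the procedures of the theorem.

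We have $\sigma h_\pm(\sigma y)\to\phi(y\mp\epsilon)-\lambda k$. By dominated convergence,

$$
\int(h_\pm)_+\to p^\star(\lambda):=\max_{y\ge0}\{p(y)-2\lambda ky\}.
$$

For $\lambda_0=\phi(y_0)/k$, we get $p^\star(\lambda_0)=(1-\lambda_0\bar\alpha)p(y_0)>0$. Lemma 4 and Fatou's lemma give a constant $c_1>0$ such that all sequences of procedures satisfy

$$
\limsup_n\mathbb E[S-\lambda_0V]/s\le p^\star(\lambda_0)-c_1. \tag{14}
$$

*MFDR control.* In this case $\mathbb EV\le(\bar\alpha+o(1))\mathbb ES$, and (14) gives $\limsup_n\mathrm{TDR}<p(y_0)$.

*FDR control.* Suppose that $\liminf\mathrm{TDR}\ge p(y_0)$ along a subsequence. Along a further subsequence, $(S/s,V/s)$ converges in law to some $(S_\infty,V_\infty)$ in $[0,1]\times[0,\infty]$. Here we use $S\le\sum_eA_e\sim\mathcal B(m,\rho)$, which also makes $S/s$ uniformly integrable.

Fix $\lambda>0$. Given $(X,Z)$ and the randomization, $S-\lambda V$ has variance at most $(1+\lambda)^2\sum_e(1-\ell_e)=O_{\mathbb P}(s)$. Its mean is at most $\sum_e(1-(1+\lambda)\ell_e)_+$. Given $Z$, this last sum has independent terms in $[0,1]$ and mean $s(p^\star(\lambda)+o(1))$. As $s\to\infty$, it follows that $S_\infty\le p^\star(\lambda)+\lambda V_\infty$ almost surely. Minimizing over rational $\lambda$ and using the concavity of $p$ gives $S_\infty\le p(V_\infty/(2k))$.

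Let $\Gamma(x,v)=x-Lv/(x+v)$, with $\Gamma(0,0)=0$ and $\Gamma(x,\infty)=x-L$. This function is upper semicontinuous and increasing in $x$. On $\{0\le x\le p(v/(2k))\}$ its maximum is $c_0$, attained only at $(p(y_0),2ky_0)$. On the other hand,

$$
\mathbb E\,\Gamma(S_\infty,V_\infty)\ge\limsup\{\mathrm{TDR}-L\,\mathrm{FDR}\}\ge c_0.
$$

Therefore $(S/s,V/s)\to(p(y_0),2ky_0)$ in probability along the subsequence. Modify the procedures so that they reject nothing when $R>(2+2ky_0)s$. By bounded convergence, the modified procedures satisfy $\mathbb E[S-\lambda_0V]/s\to p^\star(\lambda_0)$. This contradicts (14). ∎

## Appendix C: Computations in the Gaussian model

### C.1. Proof of Corollary 3(i)–(iii)

The dictionary $\Psi_{\rm G}$ consists of $\psi^0=\mathbf 1_{[-1,1]}/G_0([-1,1])$ and of

$$
\psi^{j,u}(x)=\frac{1-\mathrm e^{1/(2j^2)}\cos(x/j-u)}{1-\cos u},\qquad\psi^{k}(x)=\int_{-1}^1(1-|t|)\,\mathrm e^{k^2t^2/2}\cos(ktx)\,dt,
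$$

for $j,k\in[n]$ and $u\in\{\pm1/n,\pm2/n,\dots,\pm1\}$. The means of the last two functions under $\mathcal N(\mu,1)$ are

$$
\frac{1-\cos(\mu/j-u)}{1-\cos u}\qquad\text{and}\qquad\Big(\frac{\sin(k\mu/2)}{k\mu/2}\Big)^2.
$$

Both are nonnegative and equal $1$ at $\mu=0$. So all mixtures of the laws $\mathcal N(\mu,1)$ are admissible, including $\mathcal N(\mu,\sigma^2)$ for $\sigma\ge1$.

*Case (iii).* If $\mu_0\le|\mu|\le n$, take $j=\lceil|\mu|\rceil$, and let $u$ be $\mu/j$ rounded away from zero to the grid. Then $\mu_0\le|u|\le1$ and $1-\cos u\ge\mu_0^2/3$. Hence $\|\psi^{j,u}\|_\infty\le8\mu_0^{-2}$, and the mean of $\psi^{j,u}$ is at most $2(n\mu_0)^{-2}$. If $|\mu|>n$, the function $\psi^0$ satisfies the same bounds. Theorem 2 gives (iii).

*Cases (i) and (ii).* By passing to subsequences, we may assume that $\Delta$ converges.

Suppose first that the limit is positive. Case (i) is then immediate from Theorem 2. In case (ii), let $Y\sim\mathcal N(\mu,\sigma^2-1)$. The mean of $\psi^k$ under $\mathcal N(\mu,\sigma^2)$ is at most $\mathbb P(|Y|\le\delta)+4/(k\delta)^2$. Since $|\mu|\ge\mu_0/2$ or $\sigma-1\ge\mu_0/2$, we have $\mathbb P(|Y|\le\delta)\le C\delta/\mu_0$ for $\delta\le\mu_0/4$. Thus $\beta$ can be made arbitrarily small with a fixed $k$, hence a fixed $B$. Theorem 2 gives (4).

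Suppose now that $\Delta\to0$. We show that $\mathrm{TDR}^*\to0$. A threshold rule with $\mathrm{MFDR}\le\alpha$ satisfies $\mathbb E\sum_e\chi_e(\ell_e-\alpha)\le0$, and so $\mathbb E\sum_e\chi_e|\ell_e-\alpha|\le2\Delta s$. For every $\delta>0$, it follows that

$$
\mathrm{TDR}^*\le\mathbb P(|\ell_e-\alpha|\le\delta\mid A_e=1)+2\Delta/\delta. \tag{15}
$$

Given $A_e=1$ and $Z_e$, write $X_e=\mu+\sigma\xi$ with $\xi\sim\mathcal N(0,1)$. Then

$$
\log\frac{1-\ell_e}{\ell_e}=\log\frac{w}{(1-w)\sigma}+\frac{\mu^2}2+\mu\sigma\xi+\frac{\sigma^2-1}2\xi^2.
$$

If $|\mu|+|\sigma-1|\ge\mu_0$, one of the coefficients of $\xi$ and $\xi^2$ is at least $\mu_0/4$ in absolute value. For a nonzero polynomial $P$ of degree at most two, the Carbery–Wright inequality [3] gives

$$
\mathbb P(|P(\xi)|\le x)\le C\big(x/\|P(\xi)\|_{L^2}\big)^{1/2}.
$$

These blocks therefore contribute $O(\sqrt\delta)$ to the probability in (15) for small $\delta$, uniformly in $n$.

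The remaining blocks occur only in case (i). There $|\mu|\le1/2$, $\sigma\in[1/2,3/2]$ and $w\to0$, so $\ell_e\to1$ in probability, uniformly over these blocks. Letting $n\to\infty$ and then $\delta\to0$ in (15) gives $\mathrm{TDR}^*\to0$. ∎

### C.2. Proof of Corollary 3(iv)

Let $\hat\sigma$ be the median of the $|X_e|$ divided by $\Phi^{-1}(3/4)$. Put $\delta_n=(\log n)^{-1/2}$ and

$$
\hat G(I)=(1+\delta_n)\,\mathcal N(0,\hat\sigma^2)(I)+1/m.
$$

In Section 3.3, take $\Psi=\{1\}$ and make three changes. Use the closed intervals whose endpoints are observations, replace $G_0(I)$ by $\hat G(I)$, and replace $40$ by $80$. This procedure is scale invariant, so we may assume $G_0=\mathcal N(0,1)$.

The empirical distribution function of the $|X_e|$ is uniformly within $O_{\mathbb P}(\rho+1/n)$ of its null counterpart. Hence $\hat\sigma-1=O_{\mathbb P}((\log n)^{-2})$. On $|x|\le3\sqrt{\log n}$, the log-ratio of the densities of $\mathcal N(0,\hat\sigma^2)$ and $G_0$ is $O_{\mathbb P}(1/\log n)=o_{\mathbb P}(\delta_n)$. Both laws give mass $o_{\mathbb P}(1/m)$ to the complement. So, with probability tending to one,

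$$
G_0(I)\le\hat G(I)\le(1+2\delta_n)G_0(I)+2/m\quad\text{for all intervals }I. \tag{16}
$$

Work on the event where (16) holds and (6) holds for all indices. Any interval $I$ lies in a grid interval of mass at most $\hat G(I)+2/m$. For $T\in\mathcal T_{a,b}$, we have $0\le T_e\le1$, so that (6) gives

$$
\sum_eT_e(1-A_e)\mathbf 1\{X_e\in I\}\le\hat G(I)\sum_eT_e+2+40\Big(\sqrt{nab\,\hat G(I)}+\sqrt{8n}+n\Big).
$$

For $n\ge9$, the new penalty covers the last two terms. Thus $\mathbb P(\Omega)\to1$, and the proof of Lemma 1 gives $\mathrm{FDR}\le\alpha+o(1)$.

For the power, return to Step 1 of Appendix A.2. Replace each grid interval by the convex hull of the observations it contains, and drop it if there are none. The rule $\chi'$ is unchanged. By (16), its new bound $U$ is at most $(1+2\delta_n)W+2M+C\,\mathrm{Pen}$, where $\mathbb EW\le3\bar s$. The bound of Theorem 2 therefore holds with an extra term $o(1)/\Delta$. We conclude as in case (i). ∎

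### C.3. The working distribution of Theorem 5

Let $\bar P$ be the mixture of Gaussian NSBMs obtained as follows. Draw $Q$ uniformly in $[n]$. Take $\pi$ proportional to a uniform element of $[n^2]^Q$. For $q\le r$, draw $w_{q,r}$, $\mu_{q,r}$ and $\sigma_{q,r}$ independently and uniformly among the multiples of $n^{-5}$ in $(0,1)$, $[-n^2,n^2]$ and $[n^{-2},n^2]$, respectively. Each grid parameter with $Q$ blocks has mass at least $n^{-CQ^2}$.

Given the true parameter, take $\pi'_q\propto\lceil n^2\pi_q\rceil$, and round the other coordinates to the grid. Then $\pi_q/\pi'_q\le1+1/n$, so the labels contribute at most $1$ to the divergence between the two laws of $(X,A,Z)$. By (9), each $A_e$ contributes at most $2n^{-5}$. Each $X_e$ contributes $O(n^{-6})$, since the rounding errors on $\mu_{q,r}$ and $\sigma_{q,r}$ are at most $n^{-3}\sigma_{q,r}$.

The divergence between the two laws of $X$ is therefore $O(1)$. Bounding the mixture density from below by this single component gives $D\le CQ^2\log n$. ∎
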